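# Entanglement in Quantum Compression with Classical Side Information, or: The Cost of Padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khanian and Winter asked whether prior entanglement is needed to compress a quantum source optimally when only the decoder holds classical side information. We show that it can save an unbounded factor, nearly as much as the dimension permits. There are memoryless sources of quantum dimension at most $d$ whose entanglement-assisted rate is at most one qubit, while every unassisted code with vanishing block error needs $(\log d)^{1-o(1)}$ qubits per copy. For every $\epsilon>0$, there are also sources with assisted rate $O((\log d)^\epsilon)$ and unassisted rate $\Omega_\epsilon(\log d)$. The examples are necessarily non-generic, and all their signal states have rank at most two.

In the other direction, every source with assisted rate at most $\kappa\le1$ has unassisted rate at most $6\kappa\log(d/\kappa)$. For $1/\log d\le\kappa\le1$, the largest unassisted rate compatible with assisted rate $\kappa$ is therefore $\kappa(\log d)^{1-o(1)}$. Our sources force the encoder to fill gaps in its input with maximally mixed qudits. An uncertainty relation, combined with a decomposition into induced matchings, shows that these qudits must be entangled with the decoder at a large rate, however many copies are encoded together.

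## I. Source and compression model

The Slepian–Wolf theorem [1] says that a classical source can be compressed to its conditional entropy even if the encoder never sees the side information. Devetak and Winter [2] extended this to quantum side information. Khanian and Winter [3] studied the opposite situation, with quantum data and classical side information. They found that the encoder's ignorance then has a price, and determined it for generic sources, where entanglement is useless. For the remaining sources their best protocol uses shared entanglement. They asked whether this is necessary, either for the optimal rate or for the rate of that protocol [3, Sec. IV] (see also [4]).

For pure-state sources without decoder side information, entanglement saves at most a factor of two [5]. Much larger savings are known for other tasks. The unassisted cost of simulating a noisy channel is a regularized entanglement of purification [6], which can be $\log d$ at bounded mutual information [7]. There are also large separations in one-shot visible compression [8] and in communication complexity [9, 10], and there are single-copy obstructions to shrinking an auxiliary quantum system [11]. These results do not settle the present question. Here no noisy output is prescribed, and a lower bound has to survive the joint encoding of arbitrarily many copies.

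**Notation.** All systems are finite dimensional, $|B|$ is the dimension of $B$, and logarithms are binary. We write $S$ for entropy, $h$ for binary entropy, $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ for fidelity and $\pi$ for a maximally mixed state. For a vector $|\phi\rangle$ we put $\phi=|\phi\rangle\langle\phi|$. The string $x_{-i}$ is $x^n$ with its $i$-th letter removed.

A source is a state
$$\omega^{XBR}=\sum_x p(x)\,|x\rangle\langle x|^X\otimes\psi_x^{BR},$$
with a finite alphabet and pure states $\psi_x$. Of $n$ independent copies, the encoder Bob receives $B^n$ and the decoder Debbie receives $X^n$. Neither has access to $R^n$.

**Entanglement-assisted model.** Bob and Debbie start with a maximally entangled state $\Phi_K^{B_0D_0}$ of Schmidt rank $K$. Bob applies a channel $B^nB_0\to CB_0'$ and sends $C$. Debbie applies a channel $CD_0\to\hat B^nD_0'$ that depends on $x^n$. The target is $\psi_{x^n}\otimes\Phi_L^{B_0'D_0'}$. A pair $(Q,E)$ is *achievable* if there are codes whose average fidelity with the target tends to 1, with
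$$\tfrac1n\log|C|\to Q,\qquad \tfrac1n\log(K/L)\to E.$$
Only net entanglement is counted, so $K$ may be arbitrarily large. Let $Q^{\rm ea}(\omega)$ be the infimum of $Q$ over all achievable pairs.

**Unassisted model.** This is the case $K=L=1$. Its optimal rate is denoted $Q^{\rm un}(\omega)$. Clearly $Q^{\rm ea}\le Q^{\rm un}\le\log|B|$.

We use two results of [3]. Let $I_\delta$ be the supremum of $I(X:W)$ over channels $\mathcal T:B\to W$ with $I(R:W|X)\le\delta$, and let $\widetilde I_0=\lim_{\delta\searrow0}I_\delta$. By [3, Thm. 4],
$$Q^{\rm ea}\ge\tfrac12\big(S(B)+S(B|X)-\widetilde I_0\big).\tag{1}$$
By [3, Thm. 8], which rests on state redistribution [12], every channel with $I(R:W|X)=0$ gives an achievable pair with
$$Q=\tfrac12\big(S(B)+S(B|X)-I(X:W)\big),\qquad Q+E=S(B|X)+S(W|X).\tag{2}$$
In [3] the second equation appears as $E=\frac12(I(C:W)-I(C:X))$, for a dilation $B\to CW$. The two forms agree because $S(C|X)=S(WR|X)=S(W|X)+S(B|X)$.

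Our converse starts from the following description of what Bob discards. It adapts the decoupling argument of [3] and is proved in Appendix B.

**Lemma 1 (Environment of a code).** *If $(Q,E)$ is achievable, there are channels $\mathcal T_n:B^n\to W$ such that the states $\sigma_{x^n}^{WR^n}=(\mathcal T_n\otimes{\rm id})\psi_{x^n}$ satisfy*
$$\epsilon_n:=\mathbb E\,\big\|\sigma_{x^n}^{WR^n}-\sigma_{x^n}^{W}\otimes\psi_{x^n}^{R^n}\big\|_1\to0,\tag{3}$$
$$nI(X:B)-I(X^n:W)\le2nQ+o(n),\tag{4}$$
$$S(W|X^n)\le n(Q+E)+o(n).\tag{5}$$

In Sec. II we define a class of sources and prove a lower bound on $Q+E$ for them (Subsec. II A). We then give an assisted code (Subsec. II B) and choose parameters that separate the two models (Subsec. II C). In Sec. III we bound the saving for arbitrary sources and show that the examples nearly attain this bound. Sec. IV discusses what remains open. The standard facts (F1)–(F5) used in the proofs are stated in Appendix A.

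## II. Compression of padding sources with classical side information

Bob will receive an array of qudits in pure states known to Debbie. Sometimes part of the array is missing. The source is designed so that, in Bob's environment, missing qudits must look like maximally mixed ones. The following combinatorial object specifies which parts can be missing.

**Definition 2.** A *pattern* consists of a set $\mathcal V$ of $N$ cells, nonempty subsets $H_1,\dots,H_\ell\subset\mathcal V$ called *holes*, and a partition of the incidences $\{(j,v):v\in H_j\}$ into induced matchings. Here a set of incidences is an *induced matching* if $v'\notin H_j$ whenever $(j,v)$ and $(j',v')$ are distinct members of it. We write $\lambda$ for the mean size of a hole and $g$ for the mean size of a matching in the partition.

Such decompositions go back to Ruzsa and Szemerédi [13].

Let $k$ be prime and $A=\mathbb C^k$. Fix $k+1$ mutually unbiased bases $\{|\theta,z\rangle:z\in\mathbb Z_k\}$, indexed by $\theta$. A *word* on a set of cells is a product vector $|\phi\rangle=\bigotimes_v|\theta_v,z_v\rangle$.

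**Definition 3.** Fix a pattern, a prime $k$, and positive numbers $u,q,\eta$ with $u+q+\eta=1$. The *padding source* has $R=\mathbb C^2$ and
$$B=A^{\mathcal V}\ \oplus\ \bigoplus_{j=1}^{\ell}A^{\mathcal V\setminus H_j}\ \oplus\ \bigoplus_{j=1}^{\ell}A^{\mathcal V}.$$
The summands are marked by flags $*$, $j$ and $\bar j$, respectively. There are three kinds of letters.

1. With probability $u$ the letter is *complete*. Its state is $|*,\phi\rangle^B|0\rangle^R$, for a uniformly random word $\phi$ on $\mathcal V$.
2. With probability $q$ it is *punctured*. Its state is $|j,\phi\rangle^B|0\rangle^R$, for a uniformly random $j$ and a uniformly random word $\phi$ on $\mathcal V\setminus H_j$.
3. With probability $\eta$ it is a *check*. Its state is $(|\alpha\rangle^B|0\rangle^R+|\beta\rangle^B|1\rangle^R)/\sqrt2$, with $(\alpha,\beta)$ uniform among the pairs
$$\big(|j,\phi\rangle,\ |\bar j,\phi,\hat c\rangle\big)\quad\text{and}\quad\big(|*,\phi,c\rangle,\ |\bar j,\phi,c\rangle\big).\tag{6}$$
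Here $j$ is arbitrary, $\phi$ is a word on $\mathcal V\setminus H_j$, and $|c\rangle$ and $|\hat c\rangle$ run through the computational and Fourier bases of $A^{H_j}$.

The letter $x$ records all these choices. Note that $S(B|X)=\eta$.

### A. Converse bound

The checks enter the converse only through the next lemma, which holds however small $\eta>0$ is. For the channels of Lemma 1, write $\mathcal T_{x_{-i}}(\xi)=\mathcal T_n(\xi^{B_i}\otimes\psi^B_{x_{-i}})$.

**Lemma 4 (Padding condition).** *For every $j$ and every word $\phi$ on $\mathcal V\setminus H_j$,*
$$\mathbb E_{x_{-i}}\Big\|\mathcal T_{x_{-i}}\big(|j\rangle\langle j|\otimes\phi\big)-\mathcal T_{x_{-i}}\big(|*\rangle\langle*|\otimes\phi\otimes\pi^{H_j}\big)\Big\|_1\to0$$
*as $n\to\infty$, uniformly in $i$.*

*Proof.* In Eq. (3), keep only the strings whose $i$-th letter is a given check $x=(\alpha,\beta)$. Multiply the operator inside the norm by $|0\rangle\langle0|-|1\rangle\langle1|$ on $R_i$, and trace out $R^n$. This does not increase the trace norm, and it sends the product term to zero. Hence
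$$\mathbb E_{x_{-i}}\|\mathcal T_{x_{-i}}(\alpha-\beta)\|_1\le2\epsilon_n/p(x).$$
Now average over $c$ in each of the two families (6). In both, the average of $\beta$ is $|\bar j\rangle\langle\bar j|\otimes\phi\otimes\pi^{H_j}$. The averages of $\alpha$ are the two inputs in the statement, so the triangle inequality finishes the proof. ∎

The lemma concerns one copy at a time. It does not by itself stop different copies from sharing their padding, as classical random symbols can be generated from a short common seed. To exclude this, we try to decode the missing qudits from $W$, for many copies at once, and show that the results are entangled with the system purifying $W$. The final entropy count is in the spirit of Nayak's bound for random access codes [14]. Conditioning on a random set of coordinates is a device familiar from [15, 16].

**Theorem 5.** *For a padding source, every achievable pair $(Q,E)$ and every $0<s<1$ satisfy*
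$$Q+E\ \ge\ (1-s)\,q\lambda\left(u\,2^{-2Q/(sug)}\log k-2\right).\tag{7}$$

*Proof.* Take the channels of Lemma 1. The source is fixed throughout, and $o(1)$ refers to $n\to\infty$.

*Step 1: the environment almost determines a complete letter.* For $\Sigma\subset[n]$ and $i\notin\Sigma$, let
$$\delta(i,\Sigma)=I(X:B)-I(X_i:WX_\Sigma).$$
This is nonnegative, because $WX_\Sigma$ is obtained from $B_i$ by a channel. It does not increase when $\Sigma$ grows.

Let $\delta_a$ be its mean over all $\Sigma$ of size $a$ and all $i\notin\Sigma$. The chain rule along a random ordering of the copies, together with Eq. (4), gives
$$\sum_{a=0}^{n-1}\delta_a=nI(X:B)-I(X^n:W)\le2nQ+o(n).$$
The sequence $\delta_a$ is nonnegative and nonincreasing. We can therefore fix a set $\Sigma$ of size $\lfloor sn\rfloor$ with
$$\mathbb E_{i\notin\Sigma}\,\delta(i,\Sigma)\le2Q/s+o(1).\tag{8}$$

Conditional on letter $i$ being complete, write it as $(\Theta,Z)=(\Theta_v,Z_v)_{v\in\mathcal V}$. In this conditional state define, for $v\in H_j$,
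$$\Delta_i=S(Z\,|\,\Theta WX_\Sigma),\qquad \Delta_{ijv}=S(Z_v\,|\,Z_{\mathcal V\setminus H_j}\Theta WX_\Sigma).$$

Expand both mutual informations in $\delta(i,\Sigma)$ by the chain rule, first revealing whether letter $i$ is complete. Each of the resulting differences is nonnegative by data processing. The one belonging to complete letters is
$$u\,\big[N\log k-I(\Theta Z:WX_\Sigma)\big]=u\Delta_i.$$
The equality holds because $\Theta$ alone is independent of $WX_\Sigma$: averaging over $Z$ gives the same input for every choice of bases. Thus $u\Delta_i\le\delta(i,\Sigma)$.

*Step 2: the loss is spread over an induced matching.* Let $(j_1,v_1),\dots,(j_t,v_t)$ be an induced matching. The cells $v_1,\dots,v_{a-1}$ lie outside $H_{j_a}$, so strong subadditivity gives
$$\sum_{a=1}^t\Delta_{ij_av_a}\le\sum_{a=1}^tS(Z_{v_a}|Z_{v_1}\dots Z_{v_{a-1}}\Theta WX_\Sigma)\le\Delta_i.$$
The last step uses the chain rule and the fact that $Z$ is classical. Sum over the matchings of the pattern and apply Eq. (8). The mean of $\Delta_{ijv}$, over $i\notin\Sigma$ and all incidences $(j,v)$, then satisfies
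$$\overline\Delta\le\frac{2Q}{sug}+o(1).\tag{9}$$

*Step 3: a joint decoder for the holes.* From each letter $X_i$ we independently generate a hint $Y_i$. If $i\in\Sigma$ or $X_i$ is a check, then $Y_i=X_i$. Otherwise we call position $i$ *open*, and its hint is a pair $(j,\phi)$:

- For a punctured letter, $j$ and $\phi$ are its label and its word.
- For a complete letter, $j$ is drawn uniformly and $\phi$ is the restriction of its word to $\mathcal V\setminus H_j$.

The hint has the same distribution in these two cases. Given $Y^n=y$, the letters are independent, and Bob's average input at an open position with hint $(j,\phi)$ is
$$\rho_i=(1-w)\,|j\rangle\langle j|\otimes\phi+w\,|*\rangle\langle*|\otimes\phi\otimes\pi^{H_j},\qquad w=\frac u{u+q}\ge u.$$
Identify its support with $\hat A_i=\mathbb C|\!\perp\rangle\oplus A^{H_j}$, where $|\!\perp\rangle=|j,\phi\rangle$.

Fixing the inputs at all other positions turns $\mathcal T_n$ into a channel $\mathcal T_y:\bigotimes_{i\text{ open}}\hat A_i\to W$. Put $\rho=\bigotimes_{i\text{ open}}\rho_i$ and $\tau=\mathcal T_y(\rho)$. Let $\mathcal R_y:W\to\bigotimes_{i\text{ open}}\hat A_i$ be the Petz recovery channel [17], whose adjoint is
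$$\mathcal R_y^*(M)=\tau^{-1/2}\,\mathcal T_y(\rho^{1/2}M\rho^{1/2})\,\tau^{-1/2}.\tag{10}$$
It is defined on the support of $\tau$, which contains every state to which we apply it.

Consider the following experiment. Draw $X^n$ and $Y^n$, prepare a purification of $\sigma^W_{X^n}$ on $WP$ with $P\cong W$, and apply $\mathcal R_{Y^n}$ to $W$. At every open position, measure whether the output is $\perp$, and collect these flags in $G$. Then measure each qudit $(i,v)$ that is present in a fresh, uniformly random basis $\Theta'_{iv}$, obtaining $Z'_{iv}$. For all other pairs $(i,v)$ put $Z'_{iv}=\perp$.

Order the pairs $(i,v)$ in any fixed way. Let $U_{iv}$ consist of $X^n$, $Y^n$, $G$, the earlier outcomes, and all bases except $\Theta'_{iv}$. Since the outcomes are classical,
$$S(W|X^n)=S(P|X^nY^n\Theta')\ \ge\ I(GZ':P|X^nY^n\Theta')\ \ge\ \sum_{i\notin\Sigma}\sum_{v}I(Z'_{iv}:P|U_{iv}\Theta'_{iv}).\tag{11}$$

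*Step 4: the purifying system can guess any one outcome.* Fix $i\notin\Sigma$ and an incidence $(j,v)$. Condition on the event $\mathcal E_{ij}$ that letter $i$ is punctured with label $j$. This event has probability $q/\ell$. Given $x^n$ with $x_i=(j,\phi)$, and given $\Theta'_{iv}=\theta$, define
$$\sigma_z=\mathcal T_{x_{-i}}\Big(|*\rangle\langle*|\otimes\phi\otimes|\theta,z\rangle\langle\theta,z|^{v}\otimes\pi^{H_j\setminus\{v\}}\Big).$$
By Lemma 4, the expected trace distance between $\sigma^W_{x^n}$ and $\frac1k\sum_z\sigma_z$ is $o(1)$.

By (F2), there is thus a measurement on $P$, depending on $x^n$ and $\theta$, whose outcome $\hat Z\in\mathbb Z_k$ is uniform and leaves $W$ in the state $\sigma_{\hat Z}$, up to an expected error $o(1)$. Hence
$$f:=\Pr[\hat Z=Z'_{iv}\,|\,\mathcal E_{ij}]\ \ge\ \mathbb E\,\frac1k\sum_z{\rm Tr}\,\sigma_zM_z-o(1),$$
where $M_z$ is the effect on $W$ of the outcome $Z'_{iv}=z$. Measurements on $P$ for different pairs $(i,v)$ need not be compatible, since each is used only to bound its own term of Eq. (11).

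Let $\tau_z$ be the average of $\sigma_z$ over $x_{-i}$ given the hints. Because $\rho$ is a product state, Eq. (10) gives
$$M_z=\frac wk\,\tau^{-1/2}\tau_z\tau^{-1/2}.$$
This operator depends only on the hints and on $\theta$. Conditional on these, (F3) gives
$$\frac1k\sum_z{\rm Tr}\,\tau_zM_z\ge\frac wk\,2^{\chi},$$
where $\chi$ is the Holevo information of the uniform ensemble $\{\tau_z\}$.

Now $\tau_z$ is also the state of $W$ when letter $i$ is *complete* and we condition on $Y_{-i}$, $\Theta$, $Z_{\mathcal V\setminus H_j}$ and $Z_v=z$. The variables $\phi$, $\theta$ and $Y_{-i}$ have the same joint distribution in both situations. Therefore
$$\mathbb E\chi=\log k-S(Z_v|Z_{\mathcal V\setminus H_j}\Theta WY_{-i})\ \ge\ \log k-\Delta_{ijv},$$
since $Y_{-i}$ includes $X_\Sigma$. By convexity of the exponential,
$$f\ge u\,2^{-\Delta_{ijv}}-o(1),\tag{12}$$
uniformly in $i$, $j$ and $v$.

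*Step 5: without the purifying system the outcome is unpredictable.* Still conditioning on $\mathcal E_{ij}$, let $\gamma$ be the probability that the flag at position $i$ is not $\perp$. Given any value of $U_{iv}$ with such a flag, qudit $(i,v)$ is in a state that does not depend on the uniformly random basis $\Theta'_{iv}$. The uncertainty relation (F1) gives
$$S(Z'_{iv}|U_{iv}\Theta'_{iv},\mathcal E_{ij})\ge\gamma(\log k-1).$$
Data processing and Fano's inequality for the guess $\hat Z$ give
$$S(Z'_{iv}|PU_{iv}\Theta'_{iv},\mathcal E_{ij})\le\gamma+(\gamma-f)\log k.$$
The difference of these two entropies is at least $f\log k-2$.

For fixed $i$, the events $\mathcal E_{ij}$ are disjoint and determined by $U_{iv}$. All other values of $U_{iv}$ contribute nonnegatively to Eq. (11). There are $\ell\lambda$ incidences, so Eq. (12) and convexity yield
$$\begin{aligned}S(W|X^n)&\ge\sum_{i\notin\Sigma}\frac q\ell\sum_{j}\sum_{v\in H_j}\Big(u\,2^{-\Delta_{ijv}}\log k-2-o(1)\Big)\\&\ge(n-|\Sigma|)\,q\lambda\Big(u\,2^{-\overline\Delta}\log k-2-o(1)\Big).\end{aligned}$$
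Insert Eqs. (5) and (9), divide by $n$, and let $n\to\infty$. ∎

The induced matchings supply the factor $g$ in the exponent of Eq. (7). This keeps the bound useful up to qubit rates of order $g$.

### B. Achievable rates

With entanglement available, Bob can simply carry out the padding.

**Theorem 6.** *Fix a pattern, $k$ and $q$. The padding sources have achievable pairs of the form (2) which satisfy, as $\eta\to0$,*
$$Q\to\tfrac12\big(h(q)+q\log\ell\big),\qquad Q+E\to q\lambda\log k.$$

*Proof.* Let $W=A^{\mathcal V}$. Define a channel $B\to W$ that measures the flag, acts as follows, and then discards the flag.

- On flag $*$, it leaves the array unchanged.
- On flag $j$, it appends $\pi^{H_j}$.
- On flag $\bar j$, it dephases the cells of $H_j$ in the computational basis.

For a check of the first family in (6), both $\alpha$ and $\beta$ are sent to $\phi\otimes\pi^{H_j}$. For one of the second family, both are sent to $\phi\otimes|c\rangle\langle c|$. In either case $|\alpha\rangle\langle\beta|$ is sent to zero, since the flags differ. The other letters are product states of $B$ and $R$. So $I(R:W|X)=0$, and Eq. (2) applies.

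The entropies in Eq. (2) are continuous in $\eta$. At $\eta=0$ they are
$$S(B)=h(q)+q\log\ell+(N-q\lambda)\log k,\qquad S(B|X)=0,$$
$$S(W)=N\log k,\qquad S(W|X)=q\lambda\log k.$$
Substituting these values proves the claim. ∎

**Remark 7.** The two theorems can agree in the leading constant. Suppose $g\ge\lambda$, and let $k\to\infty$, $q\log k\to0$ and $\eta\to0$. Choose $s=\sqrt{q\log k}$. If $Q\le q\lambda\log k$, the exponent in Eq. (7) tends to zero. Hence every achievable pair with $E\ge0$ has
$$Q+E\ge(1-o(1))\,q\lambda\log k.$$
To leading order, each ebit withheld from the code of Theorem 6 must be replaced by a full qubit.

### C. Separation for clique patterns

The assisted rate in Theorem 6 depends on the pattern only through $\log\ell$. We therefore want few holes, each of them large, together with large induced matchings. The following construction is known from coded caching [18].

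Let $1\le b\le r/2$ be integers. The cells are the $b$-subsets of $[2r]$. The labels $j$ are the $r$-subsets of $[2r]$, and $H_j=\{v:v\subset j\}$. For $b=2$, the qudits sit on the edges of a complete graph and a hole is a clique.

Group the incidences $(j,v)$ by the set $T=j\setminus v$. The group of $T$ is $\{(T\cup v,v):v\cap T=\emptyset\}$. It is an induced matching, because the only cell contained in $T\cup v$ and disjoint from $T$ is $v$ itself. So
$$N=\binom{2r}b,\qquad \ell\le4^r,\qquad g=\binom{r+b}b\ \ge\ \lambda=\binom rb\ \ge\ 3^{-b}N.\tag{13}$$
The last inequality holds because $(2r-i)/(r-i)\le3$ for $i\le r/2$.

**Theorem 8.** *Take this pattern, the prime $k=2^{16}+1$, and $e\,2^{-r}\le q\le\frac18$. For all sufficiently small $\eta>0$, the padding source satisfies*
$$16N\le\log|B|\le19N,\qquad Q^{\rm ea}\le2qr,$$
*and every achievable pair with $E\ge0$ satisfies $Q+E\ge q\,3^{-b}N$. In particular, $Q^{\rm un}\ge q\,3^{-b}N$.*

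*Proof.* The dimension bounds follow from $k^N\le|B|\le(2\ell+1)k^N$ and $N\ge2r$.

Since $h(q)\le q\log(e/q)\le qr$, the limiting qubit rate in Theorem 6 is at most $\frac32qr$. This gives the assisted bound for small $\eta$.

For the lower bound we may assume $u\ge\frac12$. If $Q\ge g/8$, then $Q+E\ge g/8\ge q\lambda$. Otherwise, apply Theorem 5 with $s=\frac12$. We then have $2Q/(sug)\le1$, so
$$Q+E\ge\tfrac12\,q\lambda\left(\tfrac14\cdot16-2\right)=q\lambda.$$
Eq. (13) completes the proof. ∎

**Corollary 9.** *For every integer $b\ge2$ there are sources with $|R|=2$ and arbitrarily large $|B|$ such that*
$$Q^{\rm ea}\le b\,(\log|B|)^{1/b},\qquad Q^{\rm un}\ge\frac{\log|B|}{152\cdot3^b}.$$

*Proof.* Take $q=\frac18$ and $r$ large in Theorem 8, and use $N\ge(2r/b)^b$. ∎

## III. Towards the largest possible saving

To measure how much entanglement can help, define
$$\Gamma(d,\kappa)=\sup\big\{Q^{\rm un}(\omega):\ |B|\le d,\ Q^{\rm ea}(\omega)\le\kappa\big\}.$$
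The supremum runs over all sources, with no restriction on the sizes of $X$ and $R$.

### A. General achievability bound

The idea is to follow the auxiliary channel of [3] by a recovery map. This makes its output small, and nearly pure given $x$.

**Theorem 10.** *If a source has $Q^{\rm ea}\le\kappa$, where $0<\kappa\le1$, then*
$$Q^{\rm un}\le6\kappa\log(|B|/\kappa).$$

*Proof.* For $\kappa\ge\frac16$ this follows from $Q^{\rm un}\le\log|B|$. So let $\kappa<\frac16$. Put $\delta=I(X:B)-\widetilde I_0\ge0$. Eq. (1) gives
$$\delta+2S(B|X)\le2\kappa.\tag{14}$$

Choose channels $\mathcal N_m$ on $B$ with $I(R:W|X)\to0$ and $I(X:W)\to\widetilde I_0$. Let $\mathcal R_m$ be the recovery channel of (F4) for $\mathcal N_m$ and $\omega^B$. The channels $\mathcal R_m\circ\mathcal N_m$ map $B$ to a copy of $B$, so they have a limit point $\mathcal T$. We again call its output $W$.

By data processing and continuity, $\mathcal T$ has $I(R:W|X)=0$. It fixes $\omega^B$, so $S(W)=S(B)$. Averaging (F4) over $x$ and using $1-t\le-\ln t$, we also obtain
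$$\mathbb E\big[1-F(\psi_x^B,\mathcal T(\psi_x^B))^2\big]\le\delta\ln2.$$

Let $|\varphi_x\rangle$ be an eigenvector of $\psi_x^B$ for its largest eigenvalue. That eigenvalue is at least $2^{-S(\psi_x^B)}$, so
$$\mathbb E\big[1-F(\psi_x^B,\varphi_x)^2\big]\le S(B|X)\ln2.$$
Combine these two bounds using the triangle inequality for $\sqrt{1-F^2}$ and the inequality $(a+a')^2\le\frac32(a^2+2a'^2)$. With Eq. (14), this gives
$$\mathbb E\big[1-\langle\varphi_x|\mathcal T(\psi_x^B)|\varphi_x\rangle\big]\le3\kappa<\tfrac12.$$
Dephasing in a basis containing $|\varphi_x\rangle$ cannot lower the entropy. Hence, by concavity of $h$,
$$S(W|X)\le h(3\kappa)+3\kappa\log|B|\le3\kappa\log(|B|/\kappa).$$

Since $S(W)=S(B)$, Eq. (2) gives an achievable pair with
$$Q=E=\tfrac12\big(S(B|X)+S(W|X)\big).$$
The state redistribution codes behind it start with $O(n)$ ebits and return some of them. Run such a code on many consecutive blocks, reusing the returned ebits. Bob supplies each missing ebit by sending one qubit. If the number of blocks tends to infinity slowly enough, the total error vanishes and the initial supply has negligible rate. Therefore
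$$Q^{\rm un}\le Q+E\le\kappa+3\kappa\log(|B|/\kappa)\le4\kappa\log(|B|/\kappa).\qquad∎$$

### B. Nearly extremal sources

**Theorem 11.** *There is an absolute constant $c$ such that, for all sufficiently large $d$ and all $1/\log d\le\kappa\le1$,*
$$2^{-c\sqrt{\log\log d}}\;\kappa\log d\ \le\ \Gamma(d,\kappa)\ \le\ 12\,\kappa\log d.$$
*The lower bound is attained by sources with $|R|=2$. In particular, $\Gamma(d,1)=(\log d)^{1-o(1)}$.*

*Proof.* The upper bound follows from Theorem 10, since $1/\kappa\le d$.

For the lower bound, put $\Lambda=\log d$ and $b=\lceil\sqrt{\log\Lambda}\,\rceil$. Let $r$ be the largest integer with $19\binom{2r}b\le\Lambda$. Then
$$(2r/b)^b\le\Lambda<19\,(2r+2)^b,$$
so $r=2^{\Theta(b)}$. In particular $r\ge2b$ for large $d$. It follows that $\binom{2r+2}b\le2\binom{2r}b$, and maximality of $r$ gives $N\ge\Lambda/38$.

Choose $q=\kappa/(2r)$. For large $d$ we have $q\le\frac18$ and
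$$\log(e/q)\le\log(2er\Lambda)=O(b^2)\le r.$$
Theorem 8 now gives a source with $|B|\le d$, $Q^{\rm ea}\le\kappa$ and
$$Q^{\rm un}\ge\frac{\kappa}{2r}\cdot3^{-b}\cdot\frac\Lambda{38}=2^{-O(b)}\,\kappa\Lambda.\qquad∎$$

## IV. Discussion and open problems

Both forms of the entanglement question in [3] have the same answer. Our assisted codes are instances of the protocol given there. So neither the optimal assisted rate nor the rate $\frac12(S(B)+S(B|X)-I_0)$ can in general be reached without entanglement, even up to a constant factor. Indeed, by Theorem 11, no upper bound on these rates bounds the unassisted rate independently of the dimension. In our examples $S(B|X)=\eta$ is as small as we like, so almost the whole unassisted rate is what [3] calls the price of ignorance.

The lower bounds also hold for the full distributed problem of [3], whatever the rate spent on $X^n$, because a decoder who knows $X^n$ can run the classical encoder herself. Free shared randomness does not help either, since it can be fixed to its best value.

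The examples have to be non-generic: the two rates coincide as soon as one state $\psi_x^B$ has full support [3, Thm. 11]. Our converse also concerns vanishing block error for a fixed source, and its error terms depend on the probability of the rarest check. We have not proved a strong converse.

The main open problem is the factor $2^{O(\sqrt{\log\log d})}$ in Theorem 11. Is $\Gamma(d,1)$ of order $\log d$? Better patterns would immediately improve the bound obtained from Theorem 5. A second question concerns the constant in Corollary 9. When $S(B|X)$ is negligible, state merging achieves about $\frac12\log|B|$ or less without entanglement [3, Thm. 6]. Can the constant $\frac12$ be necessary for sources whose assisted rate is $o(\log|B|)$?

## Appendix A: Standard facts

**(F1) Uncertainty [19].** For prime $k$ there are $k+1$ mutually unbiased bases of $\mathbb C^k$. For any state, the outcome probabilities satisfy $\sum_{\theta,z}\Pr(z|\theta)^2\le2$. Consequently the outcome entropy, averaged over the bases, is at least $\log\frac{k+1}2\ge\log k-1$.

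**(F2) Steering.** Let $\sigma_z$, for $z\in\mathbb Z_k$, be states on $W$ with $\frac12\|\sigma-\frac1k\sum_z\sigma_z\|_1\le\epsilon$, and let $P\cong W$ purify $\sigma$. Some measurement on $P$ leaves its outcome and $W$ within trace distance $\sqrt{2\epsilon}$ of $\frac1k\sum_z|z\rangle\langle z|\otimes\sigma_z$. For $\epsilon=0$ this is the theorem of [20]. The general case follows by applying that theorem to a nearby purification, which exists by Uhlmann's theorem.

**(F3) Collision bound.** Let $\tau_z$, for $z\in\mathbb Z_k$, be states supported in the support of a state $\tau$. If $\chi$ is the Holevo information of their uniform ensemble, then
$$\frac1k\sum_z{\rm Tr}\big(\tau_z\tau^{-1/2}\tau_z\tau^{-1/2}\big)\ge2^\chi.$$
Indeed, the logarithm of each trace is the sandwiched Rényi divergence of order 2, which is at least $D(\tau_z\|\tau)$ [21]. The claim follows by convexity, since $\frac1k\sum_zD(\tau_z\|\tau)\ge\chi$.

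**(F4) Universal recovery [22].** For a state $\sigma$ and a channel $\mathcal N$, there is a channel $\mathcal R$ with $\mathcal R(\mathcal N(\sigma))=\sigma$ such that every state $\rho$ supported in the support of $\sigma$ satisfies
$$D(\rho\|\sigma)-D(\mathcal N(\rho)\|\mathcal N(\sigma))\ge-2\log F\big(\rho,\mathcal R(\mathcal N(\rho))\big).$$

**(F5) Continuity [23].** If two states on $A_1A_2$ have trace distance at most $\epsilon\le1$, their conditional entropies $S(A_1|A_2)$ differ by at most $2\epsilon\log|A_1|+2$.

## Appendix B: Proof of Lemma 1 (environment of a code)

Dilate the encoder and the decoder to isometries, with environments $W_B$ and $W_D$. Given $x^n$, the state of $CW_BB_0'D_0R^n$ after encoding is pure. By subadditivity,
$$S(W_BB_0')\ge nS(B)+\log K-\log|C|,$$
$$S(W_BB_0'|X^n)=S(CD_0R^n|X^n)\le\log|C|+\log K+nS(B|X).$$
Subtracting gives
$$I(X^n:W_BB_0')\ge nI(X:B)-2\log|C|.\tag{15}$$

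Since $K$ and $L$ are unrestricted, we control the entropy of the environment through Schmidt ranks. Let $|\Xi_{x^n}\rangle$ be the global state after decoding. Let $f_{x^n}$ be the fidelity of the output with its target, so that $\mathbb Ef_{x^n}\to1$. By Uhlmann's theorem, there is a unit vector $|\vartheta_{x^n}\rangle^{W_BW_D}$ such that $|\Xi_{x^n}\rangle$ has overlap $f_{x^n}$ with $|\psi_{x^n}\rangle|\Phi_L\rangle|\vartheta_{x^n}\rangle$.

Across the cut between Debbie and everything else, $|\Xi_{x^n}\rangle$ has Schmidt rank at most $K|C|$. Hence $f_{x^n}^2$ is at most the sum of the $K|C|$ largest eigenvalues of
$$\psi_{x^n}^{R^n}\otimes\pi^{B_0'}\otimes\vartheta_{x^n}^{W_B}.$$
Each of these eigenvalues is at most $1/L$, so $K|C|/L\ge\frac12$ for large $n$. Thus $t=\lceil K|C|/L\rceil$ satisfies $\log t=n(Q+E)+o(n)$.

The eigenvalues come in groups of $L$ equal ones, one group for each product eigenvector of $\psi_{x^n}^{R^n}\otimes\vartheta_{x^n}^{W_B}$. The largest $K|C|$ can be taken from $t$ groups, which involve at most $t$ eigenvectors of $\vartheta_{x^n}^{W_B}$. The $t$ largest eigenvalues of $\vartheta_{x^n}^{W_B}$ therefore sum to at least $f_{x^n}^2$. Let $\zeta_{x^n}$ be its normalized truncation to these eigenvalues. It has rank at most $t$, and
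$$\mathbb E\,\big\|\Xi_{x^n}^{W_BB_0'R^n}-\zeta_{x^n}\otimes\pi^{B_0'}\otimes\psi_{x^n}^{R^n}\big\|_1\to0.\tag{16}$$

Let $W\subset W_B$ be the span of the supports of all the $\zeta_{x^n}$. Then $|W|\le t|X|^n$, so $\log|W|=O(n)$. Define $\mathcal T_n$ as follows: run Bob's isometry with $B_0$ maximally mixed, keep $W_B$, and apply any channel $W_B\to W$ that fixes all states supported on $W$. By Eq. (16),
$$\mathbb E\,\big\|\sigma_{x^n}^{WR^n}-\zeta_{x^n}\otimes\psi_{x^n}^{R^n}\big\|_1\to0.\tag{17}$$
This implies Eq. (3). With (F5) it also gives $S(W|X^n)\le\log t+o(n)$, which is Eq. (5).

Finally, apply (F5) with $A_1=X^n$ to Eqs. (16) and (17). Both $I(X^n:W_BB_0')$ and $I(X^n:W)$ are within $o(n)$ of the Holevo information of the ensemble $\{p(x^n),\zeta_{x^n}\}$. So Eq. (15) implies Eq. (4). ∎
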